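# How Oracle Errors Add Up in Sliding Methods for Composite Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider monotone variational inequalities with $n$ components. The $i$-th convex function is known through a $(\delta_i,L_i)$-oracle with a fixed error and may be called $N_i$ times. The available sliding guarantee pays $\sum_i\delta_iN_i$ for these errors. We determine their optimal cost for deterministic methods, up to absolute constants, and show that it depends on where the oracle inequality holds.

Let $R$ be the initial distance and $e_i=R\sqrt{L_i\delta_i/N_i}$. If the inequality holds on the feasible set, the cost is $\sum_i\delta_i+\|e\|_1$. If it holds in the ambient space, the cost is $\sum_i\delta_i+\|e\|_2$, even though all queries remain feasible. In the second case, adversarial errors combine like independent noise, and a deterministic method minimizes an average of $n$ functions at the accelerated rate for $n$ passes without accumulating error. In the first case, even randomized methods cannot do this. We derive consequences for Hölder-smooth sums and bilinear saddle-point problems.

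## 1 Introduction

Sliding methods solve a composite problem while calling each of its oracles at a separate frequency. We study them for the problem of finding $z^*\in\mathcal Z$ with

$$p(z^*)-p(u)+\langle Q(u),z^*-u\rangle\le0\quad\forall u\in\mathcal Z,\qquad p=\sum_{i=1}^np_i,\quad Q=\sum_{i=1}^nQ_i.\tag{1}$$

Here $\mathcal Z\subseteq\mathbb R^d$ is closed and convex, each $p_i$ is convex, and each $Q_i$ is monotone and $M_i$-Lipschitz.

Nguyen and Gasnikov (2026, Theorem 3.3) give every $p_i$ its own $(\delta_i,L_i)$-oracle. With $N_i$ steps at level $i$, their recursive method has gap at most

$$\sum_{i=1}^n\Big[\Big(\frac{2^{2i-1}L_i}{N_i^2}+\frac{2^{i-1}M_i}{N_i}\Big)R^2+\delta_iN_i\Big].\tag{2}$$

They use $\delta_i$ as a tuning parameter for Hölder functions. When an oracle is actually inexact, $\delta_i$ is fixed, and no budgets bring (2) below $\sum_i(L_iR^2)^{1/3}\delta_i^{2/3}$. This raises the question of the present paper: *how do the errors of separate oracles have to add up?*

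Those authors also distinguish regularity on the feasible set from regularity in the ambient space, and they need the latter only for a coupling regularizer. This distinction turns out to decide the answer.

### 1.1 Main Contributions

Write

$$\bar\delta=\sum_i\delta_i,\qquad e_i=R\sqrt{\frac{L_i\delta_i}{N_i}},\qquad \mathcal E_0=R^2\sum_i\Big(\frac{L_i}{N_i^2}+\frac{M_i}{N_i}\Big).$$

**Oracles valid on the feasible set.** Under the assumptions behind (2), we obtain gap $O(\mathcal E_0+\bar\delta+\|e\|_1)$. Accelerating one component therefore need not amplify the error of another.

**Oracles valid in the ambient space.** A second deterministic method has gap $O(\mathcal E_0+\bar\delta+\|e\|_2)$. The last term has the form produced by independent gradient noise with variances $L_i\delta_i$, although the errors are adversarial. For $\mathcal Z=\mathbb R^d$, no additional assumption is involved.

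**Lower bounds.** The terms $\|e\|_1$ and $\|e\|_2$ are necessary in their respective models, for all $n,L_i,\delta_i,N_i$. The main construction uses affine functions on a flow polytope that is known to the method. For identical parameters, the $\ell_1$ lower bound extends to randomized methods. Table 1 displays this case.

| Setting | Error after $N$ calls per function |
|---|---|
| Bound (2), all functions on one level | $O\big(LR^2/N^2+N\delta\big)$ |
| Optimal, oracle valid on $\mathcal Z$ | $\Theta\big(LR^2/N^2+\delta+R\sqrt{L\delta/N}\big)$ |
| Optimal, oracle valid on $\mathbb R^d$ | $\Theta\big(LR^2/N^2+\delta+R\sqrt{L\delta/(nN)}\big)$ |

*Table 1: Deterministic minimization of an average of $n\ge2$ functions with $(\delta,L)$-oracles, for $\delta\le LR^2$.*

**Hölder and bilinear problems.** For Hölder functions on $\mathbb R^d$ with exponent $\nu$, the usual componentwise errors combine in $\ell_{2/(1-\nu)}$, up to terms of order $N_i^{-(1+\nu)}$. For bilinear problems, every accuracy above a constant multiple of $\bar\delta$ is reached with separated oracle counts.

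### 1.2 Related Work

**Inexact oracles.** Devolder, Glineur and Nesterov (2014) introduced the model and proved that acceleration forces error accumulation for a single function. Intermediate gradient methods trade one against the other (Devolder et al., 2013; Dvurechensky and Gasnikov, 2016). They give our upper bounds for $n=1$ and $Q=0$. Applied to the whole sum, they also give the upper bound in the second row of Table 1.

**Sliding.** Separate oracle counts were developed by Lan (2016), Lan and Ouyang (2021), and, for $n$ components, Kovalev and Borodich (2024). Wu et al. (2026) give a parameter-free method for two functions. The closest result with componentwise errors is (2). We keep from the recursive schemes the use of one proximal term per component.

**Finite sums.** Woodworth and Srebro (2016) prove lower bounds for exact oracles. Rodomanov, Jiang and Stich (2024) exploit the number of components for approximately smooth and Hölder sums through random sampling and variance reduction. Our upper bounds are deterministic and allow prescribed unequal budgets and monotone operators.

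**Feasible and ambient regularity.** The self-bounding inequality can fail for functions that are smooth only on a convex subset (Drori, 2020). Zhao (2026) uses its inexact ambient form to avoid error accumulation in a projection-free method. We use the same inequality and prove that the optimal rate changes without it.

**Borrowed tools.** The algorithm uses incremental steps (Nedić and Bertsekas, 2001), drift corrections in the spirit of Karimireddy et al. (2020), an optimistic dual player (Wang and Abernethy, 2018), and operator extrapolation (Malitsky and Tam, 2020). Our deterministic adversary withholds information from recently called components, as does that of Woodworth and Srebro (2016).

**Paper organization.** Section 2 fixes the two oracle models. Section 3 states the upper and lower bounds, and Section 4 treats bilinear problems. The algorithm and the proofs are in the appendices.

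## 2 Definitions and Notations

The norm is Euclidean. Weighted Euclidean norms reduce to it by a linear change of variables. We fix $z_{\rm in}\in\mathcal Z$ and $R>0$, and write $\Pi$ for the projection onto $\mathcal Z$.

**Definition 1.** A $(\delta,L)$-oracle for a convex function $h$ answers a query $v\in\mathcal Z$ with an affine function $\ell_v$, of slope $s_v$, such that

$$0\le h(u)-\ell_v(u)\le\tfrac L2\|u-v\|^2+\delta.\tag{3}$$

The oracle is *feasible* if (3) holds for all $u\in\mathcal Z$. It is *ambient* if $h$ is convex on $\mathbb R^d$ and (3) holds for all $u\in\mathbb R^d$.

For an ambient oracle, $\ell_{v'}(u)\le\ell_v(u)+\frac L2\|u-v\|^2+\delta$ for every $u$. Taking $u=v-(s_v-s_{v'})/L$ gives the self-bounding inequality

$$\ell_v(v)-\ell_{v'}(v)\ge\frac{\|s_v-s_{v'}\|^2}{2L}-\delta\qquad\forall v,v'\in\mathcal Z.\tag{4}$$

**Definition 2.** For $z,u\in\mathcal Z$, let

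$$\operatorname{Gap}(z;u)=p(z)-p(u)+\langle Q(u),z-u\rangle.$$

Let $\operatorname{Gap}_R(z)$ be its supremum over $u\in\mathcal Z$ with $\|u-z_{\rm in}\|\le R$.

**Definition 3.** A *method with budgets* $N_1,\dots,N_n\ge1$ knows $\mathcal Z$, $z_{\rm in}$ and all parameters. It makes at most $N_i$ calls to the oracle of $p_i$ and at most $N_i$ calls to $Q_i$, in any adaptive order, and outputs $z_{\rm out}\in\mathcal Z$. We write $\mathrm{Err}_{\rm F}$ and $\mathrm{Err}_{\rm A}$ for the infimum, over deterministic methods, of the worst-case $\operatorname{Gap}_R(z_{\rm out})$ with feasible and ambient oracles, respectively. The worst case ranges over all dimensions and sets.

## 3 General Variational Inequalities

### 3.1 Algorithm for Inexact Oracles

**Assumption 3.1.** Each $Q_i$ is monotone and $M_i$-Lipschitz on $\mathcal Z$. Each $p_i$ has a feasible $(\delta_i,L_i)$-oracle, with $L_i>0$ and $\delta_i\ge0$.

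An absent function is assigned $\delta_i=0$ and an arbitrarily small $L_i$.

**Assumption 3.2.** The answers for $p_i$ satisfy (4) with parameters $(\delta_i',L_i')$, where $0<L_i'\le L_i$ and $\delta_i'\ge0$.

Ambient oracles satisfy this with $(\delta_i',L_i')=(\delta_i,L_i)$. Two different pairs will be useful in Section 3.3.

Algorithm 1 in Appendix A has no nested loops. The components jointly steer a piecewise constant path $w(t)$, $0\le t<1$, each on its own time grid, and the output is the mean of this path. A parameter $m_i\in(0,N_i]$ sets the amount of acceleration for component $i$.

In *direct mode*, a component applies its oracle slope to the path. In *token mode*, it applies an averaged multiplier instead. The remainder of the slope moves a single point, the token, which is passed among all components. The multiplier corrects the discrepancy between the token positions seen by the component and the path.

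Sharing the token turns a sum into a maximum in the following theorem, proved in Appendix B.

**Theorem 3.3.** *Let Assumption 3.1 hold, let $0<m_i\le N_i$, and let $u\in\mathcal Z$.*

*(a) In direct mode,*

$$\operatorname{Gap}(z_{\rm out};u)\le\sum_i\Big(\frac{4L_i}{N_im_i}+\frac{2M_i}{N_i}\Big)\|z_{\rm in}-u\|^2+\sum_i(m_i+2)\delta_i.$$

*(b) In token mode, under Assumption 3.2,*

$$\operatorname{Gap}(z_{\rm out};u)\le\Big[\max_i\frac{24L_i}{N_im_i}+\sum_i\Big(\frac{16L_i'}{N_i^2}+\frac{2M_i}{N_i}\Big)\Big]\|z_{\rm in}-u\|^2+\sum_i\Big((m_i+2)\delta_i+\frac{\delta_i'}2\Big).$$

**Corollary 3.4.** *For all parameters and budgets,*

$$\mathrm{Err}_{\rm F}\le4\mathcal E_0+2\bar\delta+4\|e\|_1,\qquad \mathrm{Err}_{\rm A}\le40\mathcal E_0+3\bar\delta+10\|e\|_2.$$

For example, take an average of $n$ functions with ambient $(\delta,L)$-oracles, and set $N_i=N\le n$ and $m_i=1$. Part (b) gives error $O(LR^2/N^2+\delta)$ without knowledge of $\delta$ or $R$. This is consistent with the lower bound for a single function, because the token makes $nN$ sequential steps.

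### 3.2 Lower Bounds

The next two theorems are proved in Appendix C. Their instances have $Q=0$.

**Theorem 3.5.** *There is an absolute constant $c>0$ such that, for all parameters and budgets,*

$$\mathrm{Err}_{\rm F}\ge\max\{\bar\delta/2,\ \|e\|_1/24\},\qquad \mathrm{Err}_{\rm A}\ge c\|e\|_2.$$

*If $\delta_i\le L_iR^2$ for every $i$, then also $\mathrm{Err}_{\rm A}\ge\bar\delta/8$.*

Thus, for $\delta_i\le L_iR^2$, Corollary 3.4 is tight whenever its error terms dominate $\mathcal E_0$. For feasible oracles and $M_i=0$, it suffices that $\delta_iN_i\ge L_iR^2/N_i^2$ for all $i$. This is the range in which the errors matter in (2).

The remaining term of Table 1 follows from Woodworth and Srebro (2016). They show that a deterministic method needs $\Omega(n\sqrt{LR^2/\varepsilon})$ exact calls to minimize an average of $n\ge2$ convex $L$-smooth quadratics to accuracy $\varepsilon$ on a ball of radius $R$.

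**Theorem 3.6.** *Let $n$ be even, $L_i=L$ and $\delta_i=\delta>0$. For every randomized method making at most $nN$ calls in total, there is an instance with affine components and feasible oracles on which*

$$\mathbb E\operatorname{Gap}_R(z_{\rm out})\ge\frac{nR}8\sqrt{\frac{L\delta}{2N+1}}.$$

### 3.3 The Hölder Case

Suppose that each $p_i$ is convex on $\mathbb R^d$, has an exact oracle, and satisfies

$$\|p_i'(u)-p_i'(v)\|\le H_i\|u-v\|^{\nu_i}\qquad\forall u,v\in\mathbb R^d,$$

where $H_i>0$ and $0\le\nu_i\le1$. Put

$$\xi_i=\frac{H_iR^{1+\nu_i}}{N_i^{(1+3\nu_i)/2}},\qquad \Xi=\max\Big\{\sum_i\xi_i\theta_i^{(1+\nu_i)/2}:\ \theta\ge0,\ \sum_i\theta_i\le1\Big\}.$$

Theorem 3.5 of Nguyen and Gasnikov (2026), which needs regularity only on $\mathcal Z$, adds the $\xi_i$ with exponentially growing weights. For a common exponent $\nu$, Hölder's inequality gives $\Xi=\|\xi\|_{2/(1-\nu)}$. Appendix D proves the following.

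**Theorem 3.7.** *Token mode attains*

$$\operatorname{Gap}_R(z_{\rm out})\le51\,\Xi+33\sum_iH_i\Big(\frac R{N_i}\Big)^{1+\nu_i}+2R^2\sum_i\frac{M_i}{N_i}.$$

*Every deterministic method has gap at least $\frac3{128}\Xi$ on some such instance with $Q=0$.*

For an average of $n$ functions with parameters $(\nu,H)$, let $\mathcal H=HR^{1+\nu}/\varepsilon\ge1$. The total number of calls is then

$$O\big(n\mathcal H^{1/(1+\nu)}+(n^\nu\mathcal H)^{2/(1+3\nu)}\big),$$

compared with $n\mathcal H^{2/(1+3\nu)}$ for full gradients. The second term is the one that Rodomanov et al. (2024) obtain by randomization.

## 4 Bilinear Saddle-Point Problem

Consider

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y)=f(x)+\langle y,\mathbf Bx\rangle-g(y),\qquad\|\mathbf B\|\le L_{xy}.$$

Let $f$ and $g$ have feasible $(\delta_f,L_x)$- and $(\delta_g,L_y)$-oracles. This is (1) with $p_1=f$, $p_2=g$ and $Q_3(x,y)=(\mathbf B^\top y,-\mathbf Bx)$. We denote the three oracle counts by $N_f,N_g,N_B$.

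**Corollary 4.1.** *Let $\varepsilon>0$ and $\varepsilon\ge4(\delta_f+\delta_g)$.*

*(a) If $\Omega=\sup_{z\in\mathcal X\times\mathcal Y}\|z-z_{\rm in}\|^2<\infty$, direct mode reaches primal–dual gap $\varepsilon$ with the counts in column (a) of Table 2.*

*(b) Let $f,g$ be strongly convex with moduli $\mu_x,\mu_y>0$, and let $(x^*,y^*)$ be a saddle point. Put $\mathcal R(z)=F(x,y^*)-F(x^*,y)$. Given $\Gamma>\varepsilon$ with $\mathcal R(z_{\rm in})\le\Gamma$, a sequence of $S=\lceil\log_2(\Gamma/\varepsilon)\rceil$ runs reaches $\mathcal R\le\varepsilon$ with the counts in column (b).*

| Count | (a) | (b) |
|---|---|---|
| $N_f$ | $1+\sqrt{\frac{L_x\Omega}\varepsilon}+\frac{L_x\Omega\delta_f}{\varepsilon^2}$ | $\big(1+\sqrt{\frac{L_x}{\mu_x}}\big)S+\frac{L_x\delta_f}{\mu_x\varepsilon}$ |
| $N_g$ | $1+\sqrt{\frac{L_y\Omega}\varepsilon}+\frac{L_y\Omega\delta_g}{\varepsilon^2}$ | $\big(1+\sqrt{\frac{L_y}{\mu_y}}\big)S+\frac{L_y\delta_g}{\mu_y\varepsilon}$ |
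| $N_B$ | $1+\frac{L_{xy}\Omega}\varepsilon$ | $\big(1+\frac{L_{xy}}{\sqrt{\mu_x\mu_y}}\big)S$ |

*Table 2: Counts with fixed oracle errors, up to absolute constants.*

Each error enters only the count of its own oracle. The proof is in Appendix E.

## 5 Conclusions

Beyond the floor $\bar\delta$, componentwise oracle errors combine in $\ell_1$ under feasible regularity and in $\ell_2$ under ambient regularity. Both laws are attained by explicit methods with constants independent of $n$.

Our lower bounds concern the error terms. We do not prove that $\mathcal E_0$, or the second term of Theorem 3.7, is necessary for arbitrary parameters. We also leave open the randomized rate for unequal budgets, and whether Theorem 3.7 holds when the Hölder condition is imposed only on $\mathcal Z$.

## Appendix A. The Sliding Algorithm

Every component has its own sequences, and we omit the index $i$ when it is fixed. For $0\le k\le N$, let

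$$A_k=k^2/N^2,\qquad b_k=\min\{A_k/2,\ m/N\}.$$

Put $a_0=0$, and for $k\ge1$ put $a_k=A_k-A_{k-1}$ and $c_k=a_k+b_{k-1}$. Define

$$\kappa_i=\begin{cases}4L_i/(N_im_i)&\text{in direct mode},\\ 16L_i'/N_i^2&\text{in token mode},\end{cases}\qquad\gamma_i=2\kappa_i+\frac{4M_i}{N_i},\qquad\beta=\max_i\frac{48L_i}{N_im_i}.$$

**Algorithm 1.** Set the token $\zeta=z_{\rm in}$. For every component, set $w_{-1}=w_0=v_0=z_{\rm in}$. Let time run from $0$ to $1$.

*At time $A_{k-1}$, for $k=1,\dots,N_i$, component $i$ opens step $k$:*

1. Set $z_k=w_{k-1}$ in direct mode, and $z_k=\zeta$ in token mode.
2. Call the oracle at $y_k=(b_{k-1}v_{k-1}+a_kz_k)/c_k$. Let $\ell_k$ be the answer and $s_k$ its slope.
3. In direct mode, set $\lambda_k=s_k$. In token mode, set
$$\lambda_k=\frac1{A_k}\Big[\sum_{j\le k}a_js_j+4L'\sum_{j<k}a_j(w_j-z_j^+)+4L'a_k(w_{k-1}-z_k)\Big],$$
$$z_k^+=\Pi\Big(z_k-\frac{a_k}\beta(s_k-\lambda_k)\Big),\qquad\zeta\leftarrow z_k^+.$$
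4. Set $q_k=Q_i(w_{k-1})+\frac{a_{k-1}}{a_k}\big(Q_i(w_{k-1})-Q_i(w_{k-2})\big)$, and replace the model of component $i$ by
$$\psi_i(w)=\langle\lambda_k+q_k,w\rangle+\frac{\gamma_i}{2a_k}\|w-w_{k-1}\|^2.$$

*Between consecutive events,* $w(t)=\arg\min_{w\in\mathcal Z}\sum_i\psi_i(w)$.

*At time $A_k$, component $i$ closes step $k$:*

5. Set $w_k=a_k^{-1}\int_{A_{k-1}}^{A_k}w(t)\,dt$. In direct mode, set $z_k^+=w_k$.
6. Set $v_k=(b_{k-1}v_{k-1}+a_kz_k^+)/c_k$.

*Output* $z_{\rm out}=\int_0^1w(t)\,dt$.

At equal times, closings precede openings, and openings are executed one after another in any order. All points lie in $\mathcal Z$, and the integrals are finite sums. With running sums, a step costs one call for $p_i$, one new value of $Q_i$, at most two projections, and $O(d)$ further operations.

## Appendix B. Proofs of Theorem 3.3 and Corollary 3.4

We have $a_k\le2k/N^2$ and $b_k\le c_k-a_k/2$. Since $c_k\ge b_k$ and $m\le N$, it follows that

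$$a_k\le\frac2N,\qquad\frac{a_k^2}{A_k}\le\frac4{N^2},\qquad\frac{a_k^2}{c_k}\le\frac8{Nm},\qquad\sum_kc_k\le m+1.\tag{5}$$

For every component, $\sum_ka_k=1$ and $\sum_ka_kw_k=z_{\rm out}$. Write

$$\Delta_k=w_k-w_{k-1},\qquad W_i=\sum_k\|\Delta_k\|^2,\qquad U_i=\sum_k\|z_k^+-z_k\|^2.$$

**Lemma B.1 (The path).** *For every $u\in\mathcal Z$,*

$$\sum_{i,k}a_k\langle\lambda_k,w_k-u\rangle+\langle Q(u),z_{\rm out}-u\rangle\le\sum_i\frac{\gamma_i}2\|z_{\rm in}-u\|^2-\sum_i\kappa_iW_i.$$

*Proof.* Let $k$ denote the current step of each component. Optimality of $w(t)$ gives

$$\sum_i\Big\langle\lambda_k+q_k+\frac{\gamma_i}{a_k}(w(t)-w_{k-1}),\,w(t)-u\Big\rangle\le0.$$

Integrate over $t$. On each step, apply Jensen's inequality to the convex function $w\mapsto\langle w-w_{k-1},w-u\rangle$. Since

$$2\langle\Delta_k,w_k-u\rangle=\|\Delta_k\|^2+\|w_k-u\|^2-\|w_{k-1}-u\|^2,$$

we obtain

$$\sum_{i,k}a_k\langle\lambda_k+q_k,w_k-u\rangle\le\sum_i\frac{\gamma_i}2\big(\|z_{\rm in}-u\|^2-\|w_{N_i}-u\|^2-W_i\big).\tag{6}$$

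Fix $i$ and put $G_k=a_k(Q_i(w_k)-Q_i(w_{k-1}))$. Then $G_0=0$, $\|G_k\|\le\frac{2M}N\|\Delta_k\|$, and $a_k(Q_i(w_k)-q_k)=G_k-G_{k-1}$. Summation by parts and Young's inequality give

$$\sum_ka_k\langle Q_i(w_k)-q_k,w_k-u\rangle=\langle G_N,w_N-u\rangle-\sum_{k<N}\langle G_k,\Delta_{k+1}\rangle\le\frac{2M}N\big(\|w_N-u\|^2+W_i\big).$$

By monotonicity, $\sum_ka_k\langle Q_i(w_k),w_k-u\rangle\ge\langle Q_i(u),z_{\rm out}-u\rangle$. Combine these inequalities with (6) and use $\gamma_i/2=\kappa_i+2M_i/N_i$. ∎

**Lemma B.2 (The multiplier).** *In token mode, for every component and every $s\in\mathbb R^d$,*

$$\sum_ka_k\langle\lambda_k-s,z_k^+-w_k\rangle\le\sum_k\frac{a_k}{8L'}\|s_k-s\|^2+\frac{16L'}{N^2}(W_i+U_i).$$

*Proof.* Let

$$\varphi_k(\lambda)=a_k\langle\lambda,z_k^+-w_k\rangle+\frac{a_k}{8L'}\|\lambda-s_k\|^2,\qquad\Phi_k=\sum_{j\le k}\varphi_j,\qquad\Phi_0=0.$$

For $k\ge1$ we have $\Phi_k(\lambda)=\min\Phi_k+\frac{A_k}{8L'}\|\lambda-\Lambda_k\|^2$, where

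$$\Lambda_k=\frac1{A_k}\sum_{j\le k}a_j\big(s_j+4L'(w_j-z_j^+)\big)=\lambda_k+\frac{4L'a_k}{A_k}\big(\Delta_k-(z_k^+-z_k)\big).$$

Therefore

$$\varphi_k(\lambda_k)=\Phi_k(\lambda_k)-\Phi_{k-1}(\lambda_k)\le\min\Phi_k-\min\Phi_{k-1}+\frac{2L'a_k^2}{A_k}\|\Delta_k-(z_k^+-z_k)\|^2.$$

Summing and using (5) gives $\sum_k\varphi_k(\lambda_k)\le\Phi_N(s)+\frac{16L'}{N^2}(W_i+U_i)$. Drop the nonnegative quadratic terms on the left. ∎

**Lemma B.3 (One component).** *Let $T_i=\sum_ka_k\big[\ell_k(z_k^+)+\langle\lambda_k,w_k-z_k^+\rangle\big]$. In direct mode,*

$$p_i(z_{\rm out})\le T_i+\kappa_iW_i+(m_i+2)\delta_i.$$

*In token mode, under Assumption 3.2, the same holds with $\frac\beta2U_i+\frac12\delta_i'$ added on the right.*

*Proof.* Let $\ell^*$, with slope $s^*$, be the oracle answer at $z_{\rm out}$. It is used only in the analysis. Put $h=p_i-\ell^*$, which is nonnegative on $\mathcal Z$, and $d_k=\ell_k-\ell^*$. Then $p_i(z_{\rm out})\le\ell^*(z_{\rm out})+\delta$ and

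$$T_i=\ell^*(z_{\rm out})+\sum_ka_kd_k(z_k^+)-\sum_ka_k\langle\lambda_k-s^*,z_k^+-w_k\rangle.\tag{7}$$

**Step 1: Averaging.** Let $r_k=\|v_k-y_k\|=\frac{a_k}{c_k}\|z_k^+-z_k\|$. By (5), $\sum_kc_kr_k^2\le8U_i/(Nm)$. By (3),

$$d_k(v_{k-1})\le h(v_{k-1}),\qquad d_k(v_k)\ge h(v_k)-\tfrac L2r_k^2-\delta.\tag{8}$$

As $d_k$ is affine, $a_kd_k(z_k^+)=c_kd_k(v_k)-b_{k-1}d_k(v_{k-1})$. Keep the portion $\frac{a_k}2d_k(v_k)$ and bound the rest by (8). The values of $h$ then contribute

$$\sum_k\Big[\Big(c_k-\frac{a_k}2\Big)h(v_k)-b_{k-1}h(v_{k-1})\Big]\ge b_Nh(v_N)\ge0.$$

Hence

$$\sum_ka_kd_k(z_k^+)\ge\sum_k\frac{a_k}2d_k(v_k)-\sum_k\Big(c_k-\frac{a_k}2\Big)\Big(\frac L2r_k^2+\delta\Big).\tag{9}$$

**Step 2: Direct mode.** Here $U_i=W_i$, and the last sum in (7) vanishes. By (8), $d_k(v_k)\ge-\frac L2r_k^2-\delta$. The right side of (9) is therefore at least $-\frac{4L}{Nm}W_i-(m+1)\delta$, which proves the claim.

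**Step 3: Token mode.** Assumption 3.2 and Young's inequality give

$$d_k(v_k)\ge d_k(y_k)-\|s_k-s^*\|r_k\ge\frac{\|s_k-s^*\|^2}{4L'}-L'r_k^2-\delta'.$$

Since $L'\le L$, inequality (9) becomes

$$\sum_ka_kd_k(z_k^+)\ge\sum_k\frac{a_k}{8L'}\|s_k-s^*\|^2-\frac{8L}{Nm}U_i-(m+1)\delta-\frac{\delta'}2.$$

Insert this into (7) and apply Lemma B.2 with $s=s^*$. The terms $\|s_k-s^*\|^2$ cancel. The coefficient of $W_i$ is $\kappa_i$, and that of $U_i$ is $\frac{8L}{Nm}+\frac{16L'}{N^2}\le\frac\beta2$. ∎

*Proof of Theorem 3.3.* Since $\ell_k(u)\le p_i(u)$,

$$T_i\le p_i(u)+\sum_ka_k\langle\lambda_k,w_k-u\rangle+\sum_ka_k\langle s_k-\lambda_k,z_k^+-u\rangle.\tag{10}$$

In direct mode the last sum is zero. In token mode, the projection gives

$$a_k\langle s_k-\lambda_k,z_k^+-u\rangle\le\frac\beta2\big(\|z_k-u\|^2-\|z_k^+-u\|^2-\|z_k^+-z_k\|^2\big).$$

These inequalities telescope along the route of the token, across all components. Their total is at most $\frac\beta2\|z_{\rm in}-u\|^2-\frac\beta2\sum_iU_i$.

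Now sum Lemma B.3 over $i$, and apply (10) and Lemma B.1. All terms $W_i$ and $U_i$ cancel, leaving the stated bounds. ∎

*Proof of Corollary 3.4.* In direct mode, take $m_i=\min\{N_i,\,2R\sqrt{L_i/(N_i\delta_i)}\}$, with $m_i=N_i$ if $\delta_i=0$. Then $m_i\delta_i\le2e_i$ and $4L_iR^2/(N_im_i)\le4L_iR^2/N_i^2+2e_i$.

In token mode, take $(\delta_i',L_i')=(\delta_i,L_i)$ and

$$\theta=\max_i\frac{L_i}{N_i^2}+\frac{\|e\|_2}{5R^2},\qquad m_i=\frac{L_i}{N_i\theta}\le N_i.$$

Then $24\theta R^2\le24\mathcal E_0+5\|e\|_2$ and $\sum_im_i\delta_i=\|e\|_2^2/(R^2\theta)\le5\|e\|_2$. ∎

## Appendix C. Proofs of Theorems 3.5 and 3.6

### C.1 The flow polytope

Take a complete $D$-ary tree of depth $K$, with one coordinate for each non-root node. For a leaf $\omega$, let $\chi_\omega$ be the indicator of its path from the root. Set

$$\mathcal Z=\frac R{\sqrt K}\operatorname{conv}\{\chi_\omega\},$$

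and let $z_{\rm in}$ be the mean of the vertices. By symmetry, each vertex has squared distance $R^2-\|z_{\rm in}\|^2\le R^2$ from $z_{\rm in}$.

Call $z[j]=\sqrt Kz_j/R$ the *flow* through node $j$, and give the root flow $1$. On $\mathcal Z$, flows are nonnegative and the flow of an internal node is the sum of the flows of its children.

Given a path $j_0,j_1,\dots,j_K$ from the root and *tolls* $\pi_{i,l}\ge0$, define

$$\ell_i^k(z)=\sum_{l=1}^k\pi_{i,l}\big(z[j_{l-1}]-z[j_l]\big),\qquad p_i=\ell_i^K.\tag{11}$$

Thus flow pays a toll when it leaves the path. Each $p_i$ is affine, nonnegative on $\mathcal Z$, and zero at the vertex of $j_K$.

**Lemma C.1.** *Let $k,h\ge1$ be integers and $0\le\epsilon\le R\sqrt{L_i\delta_ih/K}$. Suppose that $\pi_{i,k+l}\le\epsilon\min\{1,l/h\}$ for $1\le l\le K-k$. If $v\in\mathcal Z$ and $\epsilon\,v[j_k]\le\delta_i/2$, then $\ell_i^k$ is a valid answer at $v$ for a feasible $(\delta_i,L_i)$-oracle.*

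*Proof.* The number $\min\{h,l\}$ counts the integers $0\le r<h$ with $r<l$. Exchanging sums and telescoping gives, for $z\in\mathcal Z$,

$$0\le p_i(z)-\ell_i^k(z)\le\frac\epsilon h\sum_{r=0}^{\min\{h-1,K-k\}}z[j_{k+r}].$$

We have $v[j_{k+r}]\le v[j_k]$. By Cauchy–Schwarz, the right side is at most

$$\epsilon\,v[j_k]+\frac{\epsilon\sqrt K}{R\sqrt h}\|z-v\|\le\frac{\delta_i}2+\sqrt{L_i\delta_i}\,\|z-v\|\le\delta_i+\frac{L_i}2\|z-v\|^2.\qquad∎$$

### C.2 Proof of Theorem 3.5

**Step 1: The $\ell_1$ bound.** Let $E=\|e\|_1$, and assume $E>0$. Components with $\delta_i=0$ are set to zero. Choose $D\ge2$ so that $e_i/D\le\delta_i/2$ for all $i$.

The adversary builds the path during the run. To *extend against $v$* means to append a child of the last node with the least $v$-flow. That flow is at most $1/D$. A repeated query receives its earlier answer, and points that are never queried receive exact answers. The final oracles are therefore fixed maps.

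*Case 1: some $e_i>E/4$.* Take $K=N_i+1$ and give component $i$ the constant toll $\epsilon=R\sqrt{L_i\delta_i/K}\ge e_i/\sqrt2$. Set the other components to zero. At the $k$-th new query to $i$, extend against it and answer $\ell_i^k$. Lemma C.1 with $h=1$ shows that this is valid. Finally, complete the path against $z_{\rm out}$. Then $p(z_{\rm out})\ge\epsilon(1-1/D)\ge E/12$, whereas $\min_{\mathcal Z}p=0$.

*Case 2: all $e_i\le E/4$.* Put

$$P=\sum_iN_i,\qquad K=9P,\qquad h_i=\lceil P/N_i\rceil.$$

Say that component $i$ *rests* at level $k$ if it has given an answer $\ell_i^{k'}$ with $k'<k\le k'+h_i$. Set $\pi_{i,k}=0$ if $i$ rests at level $k$, and $\pi_{i,k}=e_i/3$ otherwise. Let $\rho_k$ be the sum of $e_i$ over the components resting at level $k$. These quantities depend only on answers given at earlier levels.

On a new query $v$ to component $i$, extend against $v$ at least once, and continue until the current level $k$ has $\rho_k\le E/2$. Then answer $\ell_i^k$. Since $e_i/3\le R\sqrt{L_i\delta_ih_i/K}$, Lemma C.1 shows that this answer is valid however the path continues.

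The tree is deep enough. Indeed,

$$\sum_k\rho_k\le\sum_ie_iN_ih_i\le2PE,$$

so fewer than $4P$ levels have $\rho_k>E/2$. Every other level reached during the run carries an answer, and there are at most $P$ answers. Thus fewer than $5P$ levels are used. Complete the path against $z_{\rm out}$.

Next, $\rho_k\le3E/4$ for every $k$. To see this, note that $\rho_1=0$. If level $k$ carries no answer, then $\rho_{k+1}\le\rho_k$. If it carries an answer of component $i$, then $\rho_{k+1}\le E/2+e_i\le3E/4$.

Every level therefore has total toll $(E-\rho_k)/3\ge E/12$. By (11),

$$p(z_{\rm out})-\min_{\mathcal Z}p\ge\frac E{12}\big(1-z_{\rm out}[j_K]\big)\ge\frac E{24}.$$

**Step 2: The $\ell_2$ bound.** Apply the lower bound of Theorem 3.7, proved independently in Appendix D, with $\nu_i=0$ and $H_i=\sqrt{L_i\delta_i}$. Components with $\delta_i=0$ are omitted. Exact answers are ambient $(\delta_i,L_i)$-answers, because $H_it\le\frac{L_i}2t^2+\frac{\delta_i}2$. In this case $\Xi=\|e\|_2$.

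**Step 3: The floors.** Let $\mathcal Z=[-R,R]$ and $z_{\rm in}=0$, and let every answer be the zero function.

For feasible oracles, use $p_i^\pm(z)=\frac{\delta_i}2(1\pm z/R)$, with the same sign for all $i$. The gaps of any output on the two instances add up to $\bar\delta$.

For ambient oracles, use $p_i^\pm(z)=\frac{\delta_i}{8R^2}(z\pm R)^2$. For $v\in\mathcal Z$ and $u\in\mathbb R$ we have $p_i^\pm(u)\le\frac{\delta_i}{4R^2}(u-v)^2+\delta_i$, so the answers are valid when $\delta_i\le L_iR^2$. The two gaps add up to at least $\bar\delta/4$. ∎

**Remark 1 (Dimension).** The tree in Step 1 can be compressed. Let $\eta$ be $1/(200K^2)$ times the minimum of $1$ and the positive numbers $\sqrt{\delta_i/(L_iR^2)}$. In dimension $O(K\eta^{-2}\log D)$ there are unit vectors $g_j$, one per node, with pairwise inner products at most $\eta$ in absolute value. Let $J$ map the basis vector of node $j$ to $g_j$.

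Use $J\mathcal Z$, of diameter at most $3R$, as the feasible set. Run the adversary on preimages of the queries, and replace $z_j$ by $\langle g_j,Jz\rangle$ in (11). Each flow changes by at most $K\eta$, so each function in (11) changes by at most $2K^2\eta e_i$. Lemma C.1 uses only the distance in the $K$ path coordinates, which is at most $\sqrt2\|Jz-Jv\|+2\eta KR$.

After being lowered by $\delta_i/4$, the answers are therefore valid with parameters $(3\delta_i,L_i)$, and the gap is at least $E/48$. Up to a constant, the $\ell_1$ bound thus holds in dimension polynomial in $\sum_iN_i$ and $\max_{i:\delta_i>0}L_iR^2/\delta_i$.

### C.3 Proof of Theorem 3.6

**Step 1: A random instance.** Use the flow polytope with

$$K=2N+1,\qquad\epsilon=R\sqrt{L\delta/K},\qquad\tau=\min\{1/2,\ \delta/(2\epsilon)\}.$$

Choose the path uniformly. For each child $j\ne j_l$ of $j_{l-1}$, draw an independent uniform subset $S_j\subset\{1,\dots,n\}$ of size $n/2$. Put $S_{j_l}=\varnothing$. In place of (11), define

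$$\ell_i^k(z)=\epsilon\sum_{l\le k}\ \sum_{j\text{ child of }j_{l-1}}\mathbf 1\{i\in S_j\}\,z[j],\qquad p_i=\ell_i^K.$$

Then $p(z)=\frac{n\epsilon}2(1-z[j_K])$, and $0\le p_i(z)-\ell_i^k(z)\le\epsilon z[j_k]$ on $\mathcal Z$.

At $v$, the oracle returns $\ell_i^k$ for the first $k$ with $v[j_k]\le\tau$, and returns $p_i$ if there is none. The last display in the proof of Lemma C.1, with $h=1$, shows that it is valid.

**Step 2: A simulated run.** Split the calls into $2N$ phases of $n/2$ consecutive calls, and regard the output as a point of phase $K$. In phase $k$, the simulation returns $\ell_i^{k'}$ for the first $k'<k$ with $v[j_{k'}]\le\tau$, and returns $\ell_i^k$ if there is none. This agrees with the true oracle whenever $v[j_k]\le\tau$.

Consider a point $v$ produced in phase $k$ of the simulation. Condition on the random seed and on the data of all levels before $k$. Let $I$ be the set of components called earlier in this phase, so $|I|\le n/2$. The point $v$ is determined by the indicators $\mathbf 1\{i\in S_j\}$, for $i\in I$ and children $j$ of $j_{k-1}$.

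Given these indicators, $j_k$ is uniform on the set $C_I$ of children with $S_j\cap I=\varnothing$, because all members of $C_I$ give the observations the same likelihood. At most $1/\tau$ children have $v$-flow above $\tau$. Hence

$$\Pr\big(v[j_k]>\tau\big)\le\frac1\tau\,\mathbb E\Big[\frac1{\min_{|I|=n/2}|C_I|}\Big].$$

Every $C_I$ contains $j_k$. For a fixed $I$ of size $n/2$, each other child belongs to $C_I$ independently with a fixed positive probability. The right side therefore tends to zero as $D\to\infty$.

**Step 3: Conclusion.** For large $D$, a union bound over the $nN+1$ points shows that, with probability at least $1/2$, the two runs coincide and $z_{\rm out}[j_K]\le1/2$. The expected gap is thus at least $n\epsilon/8$. Some fixed instance attains at least this average. ∎

## Appendix D. Proof of Theorem 3.7

**Step 1: Upper bound.** For $r>0$ and $t\ge0$, we have $t^{1+\nu}\le r^{1+\nu}+r^{\nu-1}t^2$. Exact answers therefore form an ambient $(H_ir^{1+\nu_i},\,2H_ir^{\nu_i-1})$-oracle for every $r>0$.

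For $\nu_i<1$, put $\theta_i=(\xi_i/\Xi)^{2/(1-\nu_i)}$, so that $\xi_i\theta_i^{(1+\nu_i)/2}=\Xi\theta_i$. The sum $\sigma$ of these $\theta_i$ is at most $1$. Otherwise the vector $\theta/\sigma$ would give a value greater than $\Xi$ in the definition of $\Xi$.

Take $m_i=N_i$. For $\nu_i<1$, obtain $(\delta_i,L_i)$ from $r=R\sqrt{\theta_i}N_i^{-3/2}$, and $(\delta_i',L_i')$ from $r=R/N_i$. Then $L_i'\le L_i$, and

$$\frac{L_iR^2}{N_i^2}=2\Xi,\qquad(N_i+2)\delta_i\le3\Xi\theta_i,\qquad\frac{16L_i'R^2}{N_i^2}+\frac{\delta_i'}2\le33H_i\Big(\frac R{N_i}\Big)^{1+\nu_i}.$$

For $\nu_i=1$, take both pairs equal to $(0,H_i)$, so that $L_iR^2/N_i^2=\xi_i\le\Xi$. Theorem 3.3(b) now gives the upper bound.

**Step 2: Lower bound.** We run the classical resisting oracle (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015) on orthogonal blocks. Let $\theta$ now attain the maximum defining $\Xi$. Let $\mathcal Z$ be the product of balls of radii $R\sqrt{\theta_i}$ centered at $z_{\rm in}=0$. Component $i$ depends only on block $i$, and is zero if $\theta_i=0$.

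Fix a block of radius $r>0$ and give it dimension $2K$, where $K=N+1$. Let $x_1,\dots,x_K$ be the block parts of the queries to this component, padded with the output. Choose successively unit vectors $u_k$ orthogonal to $x_1,\dots,x_k$ and $u_1,\dots,u_{k-1}$. With $\omega=r/(4K^{3/2})$, set

$$\phi(x)=\max_{k\le K}\{\langle u_k,x\rangle-(k-1)\omega\},\qquad\tilde\phi(x)=\min_y\Big\{\phi(y)+\frac{\|y-x\|^2}\omega\Big\}.$$

The minimizer lies within $\omega/2$ of $x$. On the ball of that radius around $x_k$, the $k$-th piece dominates all later pieces. The answer at $x_k$ therefore depends only on $u_1,\dots,u_k$.

The Moreau envelope satisfies $\phi-\omega/4\le\tilde\phi\le\phi$ and

$$\|\nabla\tilde\phi(x)-\nabla\tilde\phi(x')\|\le\min\{2,\ 2\|x-x'\|/\omega\}\le2\omega^{-\nu}\|x-x'\|^\nu.$$

Thus $p_i=\frac12H\omega^\nu\tilde\phi$ is admissible. We have $\tilde\phi(x_K)\ge-K\omega=-r/(4\sqrt K)$, while $\tilde\phi\le-r/\sqrt K$ at the point $-\frac r{\sqrt K}\sum_ku_k$. Since $K\le2N$, this block contributes at least

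$$\frac38H\omega^\nu\frac r{\sqrt K}\ge\frac3{128}\,\xi_i\theta_i^{(1+\nu_i)/2}$$

to the gap. Sum over the blocks. ∎

## Appendix E. Proof of Corollary 4.1

For the bilinear operator, $\operatorname{Gap}((x,y);(x',y'))=F(x,y')-F(x',y)$.

For (a), use the direct-mode bound of Corollary 3.4 with $R^2=\Omega$. We have $2\bar\delta\le\varepsilon/2$. Sufficiently large constant multiples of the stated counts make $4\mathcal E_0+4\|e\|_1\le\varepsilon/2$.

For (b), use the norm $\|z\|^2=\mu_x\|x\|^2+\mu_y\|y\|^2$. The constants become $L_x/\mu_x$, $L_y/\mu_y$ and $L_{xy}/\sqrt{\mu_x\mu_y}$. Strong convexity gives

$$\mathcal R(z)=\operatorname{Gap}(z;z^*)\ge\tfrac12\|z-z^*\|^2.$$

Let $\varepsilon_s=2^{S-s}\varepsilon$, so that $\mathcal R(z_{\rm in})\le\varepsilon_0$. If run $s$ starts with $\mathcal R\le\varepsilon_{s-1}$, its squared distance to $z^*$ is at most $4\varepsilon_s$. The argument for (a), with $R^2=4\varepsilon_s$ and target $\varepsilon_s$, then gives $\mathcal R\le\varepsilon_s$ using

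$$O\Big(1+\sqrt{\frac{L_x}{\mu_x}}+\frac{L_x\delta_f}{\mu_x\varepsilon_s}\Big)$$

calls for $f$, the analogous number for $g$, and $O(1+L_{xy}/\sqrt{\mu_x\mu_y})$ products. Sum over $s=1,\dots,S$ and use $\sum_s1/\varepsilon_s\le2/\varepsilon$. ∎
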